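# Survey Equivalence of Coarse Classifiers: How Many Outputs It Takes to Equal $k$ Raters

Claude

*Autonomous unpublished manuscript*

Many classifiers that are compared with human raters give one of only a few answers, such as yes or no, or one of four buckets. This limits their survey equivalence, the number of raters needed to predict a held-out rater equally well. We determine the limit for a fixed number $L$ of labels, infinitely many items, and classifiers that may depend on each item's true label distribution. A survey of $k$ raters has on the order of $k^{L-1}$ possible tallies. For any one per-item scoring function, $O(k^{(L-1)/2})$ outputs suffice to equal it on every population of items. For cross-entropy, this many are necessary whenever the population has a bounded density. Our main result concerns a single classifier that equals the survey under all scoring functions at once, with no error term. If every label has probability at least $\delta$ on every item, then $O((k\log(1/\delta))^{(L-1)/2})$ outputs suffice, with no other assumption on the population. With two reference raters and $\delta\le L^{-2}$, this is optimal in both $k$ and $\delta$ until it reaches the number of tallies. Without such a floor, some populations require a constant fraction of that number, even with one reference rater.

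*Key words:* survey equivalence, human raters, quantization, comparison of experiments, lower bounds

## 1. Introduction

Resnick et al. (2021) measure a classifier by the size of the human survey that predicts a held-out rater equally well. Several of the classifiers they measure are very coarse:

- The classifier in their running example picks one of two images.
- Their news credibility classifier sorts events into four buckets, and is worth 0.48 raters.
- Their Reddit classifier reports which of two posts has more net upvotes, and is worth 2.39 raters.

How far could such numbers be raised without adding outputs? A low survey equivalence may mean that a classifier knows little about the items. It may also mean that it has too few ways to say what it knows. To separate the two, we let the classifier know each item's label distribution and restrict only its number of outputs.

There is a natural guess. With binary labels, $k$ raters produce one of $k+1$ tallies, but they locate an item's label frequency only to within about $1/\sqrt k$. So about $\sqrt k$ buckets should do.

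This reasoning has two gaps. First, an optimal combiner exploits the population. If items are clustered, its error can be exponentially small, and a classifier that comes close has still lost. Second, survey equivalence depends on the scoring function, and some scoring functions reward nothing except confidence in rare cases. A classifier that equals the survey under all of them must reproduce the evidential value of every tally, however unlikely.

We show that the guess survives the first difficulty, and that it survives the second when label probabilities are bounded away from zero. Write $d=L-1$. Specifically, we:

- show that $(1+10\sqrt k)^d$ outputs suffice for any one per-item scoring function on any population, and that this order is necessary for cross-entropy under a bounded density (Theorems 1 and 2);
- construct a classifier with $O((k\log(1/\delta))^{d/2})$ outputs that equals $k$ raters under all scoring functions, whenever all label probabilities are at least $\delta$ (Theorem 3);
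- prove two limits on improving that construction:
  - with two or more reference raters and $\delta\le L^{-2}$, it is optimal in $k$ and $\delta$, up to the trivial bound $O(k^d)$ (Theorem 4);
  - with one reference rater and no floor, $\Omega(k^d)$ outputs can be necessary (Theorem 5).

### 1.1. Related Work

Our model is that of Resnick et al. (2021), who call the measure rater equivalence in a later version. They prove that their Anonymous Bayesian Combiner (ABC) is, in the limit, the best use of $k$ labels under cross-entropy. Li et al. (2026) express the value of panels of language models in a similar unit. Those papers measure given systems. We ask what any classifier of a given size could achieve.

Quantization theory bounds the loss from restricting a signal to $N$ values (Graf and Luschgy 2000). Kartowsky and Tal (2019) show that the loss in mutual information with an $L$-valued variable is $O(N^{-2/(L-1)})$, and that this exponent is optimal. Bhatt et al. (2021) study the fraction of information retained. These results compare a classifier with perfect knowledge. They do not show that it equals a survey, whose own loss may be far below the worst case. Our Theorem 1 is the standard volume argument from this literature, included as a benchmark.

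Hayashi and Tan (2018) show that, for regular families, allowing a small reconstruction error reduces a sufficient statistic to about $\frac d2\log k$ nats. Channel simulation gives exact reconstruction, but uses shared randomness (Li and El Gamal 2018). Theorem 2 follows the latter route, adapting the layered multishift coupler of Wilson (2000) to the binomial family. Shared randomness can be fixed once a scoring function is chosen, but the right value depends on that choice. Theorem 3 needs neither an error term nor shared randomness, and Theorem 5 shows that giving up both can double the exponent. We know of no earlier version of Theorems 3–5.

The proof of Theorem 3 borrows two tools. One is volume sampling (Deshpande et al. 2006). The other is covering by Macbeath regions, which refines the polytope approximation of Dudley (1974). Lemma 2 is a version for functions of a covering bound of Arya et al. (2017), and Vernicos and Walsh (2021) relate such counts to volumes. The new step is to apply the covering to the log-volume of the posterior, and to turn each region into an exact simulation.

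## 2. Model

An item has a *state* $P$, a probability vector on $L=d+1\ge2$ labels with positive entries. States are drawn from a *population* $\mu$, which is not a point mass. Raters' labels are i.i.d. draws from the state. A survey of $k\ge1$ raters yields a tally $Y$, with
$$\Pr[Y=y\mid P=p]=w_y(p):=\binom ky\prod_\ell p_\ell^{y_\ell}.$$
There are $\binom{k+d}{d}$ tallies. The population has *floor* $\delta$ if all coordinates of $P$ are at least $\delta$ almost surely.

Predictions are scored against $Z$, the labels of $r$ further *reference raters*. The procedure of Resnick et al. uses $r=1$. Larger $r$ covers scoring against a majority vote or any other function of a panel. We work with expected scores, that is, in the limit of many items. Logarithms are natural.

A *classifier with $N$ outputs* is an $N$-valued random variable $h$ that is independent of all labels given $P$. It is *deterministic* if it is a function of $P$. Our constructions yield deterministic classifiers, and our lower bounds hold for all classifiers.

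A *per-item scoring function* assigns a score $u(a,Z)$ to each prediction $a$. We assume that it is bounded above and that some prediction always scores finitely. The value of a signal $S$ is
$$V_u(S)=\sup_\alpha \mathbb E\,u(\alpha(S),Z).$$

**Definition 1 (Matching).** A classifier $h$ *matches $k$ raters under $u$* if $V_u(h)\ge V_u(Y)$.

For cross-entropy with $r=1$, $V_u(Y)$ is the limiting ABC power curve $c_k$, and $V_u(h)$ is the score of $h$ after calibration. Matching then means that the calibrated classifier has survey equivalence at least $k$.

**Definition 2 (Replacing).** A classifier $h$ *replaces $k$ raters* if a tally $\tilde Y$ can be generated from $h$ and fresh randomness so that $(\tilde Y,Z)$ has the same distribution as $(Y,Z)$.

By the theorem of Blackwell (1953), replacing is equivalent to matching under every per-item scoring function. It also covers scores such as F1 and AUC, because any combiner can be run on $\tilde Y$ in place of $Y$.

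For example, take binary labels, $r=1$, and $P_1$ uniform on $(0,1)$. Let $h$ report whether $P_1>1/2$, so that its calibrated outputs are $1/4$ and $3/4$. Under percent agreement it matches every survey. Its cross-entropy score is $-0.562$, between $c_5=-0.564$ and $c_6=-0.556$, so it matches five raters. It replaces only two: three unanimous raters justify the prediction $4/5$, which nothing derived from $h$ can justify.

## 3. One Scoring Function

The number of outputs puts a ceiling on survey equivalence, whatever features the classifier uses.

**Theorem 1 (Ceiling on survey equivalence).** *Let $r=1$, and suppose $(P_1,\dots,P_d)$ has a density bounded by $B$. If a classifier with $N$ outputs matches $k$ raters under cross-entropy, then*
$$k+1\le 2(d+2)(BN)^{2/d}.$$

No population and no per-item scoring function requires a higher order. Define the Shtarkov (1987) sum
$$\Sigma_k=\sum_{s=0}^k\binom ks\Big(\frac sk\Big)^s\Big(1-\frac sk\Big)^{k-s}.$$
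Stirling's formula gives $\Sigma_k\le2+\sqrt{\pi k/2}$.

**Theorem 2 (Matching a survey).** *For every population, every $k$ and $r$, and every per-item scoring function $u$, some deterministic classifier with at most $(1+10\sqrt k)^d$ outputs matches $k$ raters under $u$. For binary labels and $r=1$, $\lceil\Sigma_k\rceil$ outputs suffice.*

Intuitively, we simulate the survey for all states at once, correlating the simulations so that few distinct tallies appear. Each run is a classifier, and some run is at least as good as the average. Proofs are in Appendix A.

Since $\Sigma_3<3$ and $\Sigma_6<4$, on a binary task three outputs can always match three raters, and four can match six. Within the model, then, having only four buckets does not explain the news credibility classifier's survey equivalence of 0.48.

## 4. All Scoring Functions at Once

The classifier of Theorem 2 changes with the scoring function. A classifier that works for all of them might try to simulate the tally correctly for each state. That saves nothing when $\mu$ has a density, because the $\binom{k+d}d$ polynomials $w_y$ are linearly independent. Definition 2 asks for less: the simulated tally need only relate correctly to the reference raters.

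**Theorem 3 (Replacing a survey).** *For every $L$ and $r$ there is a constant $C$ with the following property. For every population with floor $\delta>0$ and every $k$, some deterministic classifier with at most*
$$C\,\big(k\min\{k,\log(1/\delta)\}\big)^{d/2}$$
*outputs replaces $k$ raters.*

The population may be discrete, singular, or arbitrarily unbalanced. For fixed $\delta$, the classifier's output takes asymptotically half as many bits as the tally.

The construction has three steps.

1. **Group the tallies.** A convex function $\Psi$ records how much volume the posterior spans in the space of reference distributions. We form groups of tallies on which $\Psi$ is nearly affine. Convexity limits the number of groups.
2. **Find representatives.** Within a group, the posterior behaves like a bounded number of clusters of states. Their relative weights may vary enormously from tally to tally. Each cluster gets a representative and three outputs.
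3. **Cancel the error.** Simulating the tally from the representative is nearly right. Two of the three outputs lean in opposite directions, and adjusting how they are turned into tallies removes the remaining error exactly.

Appendix B gives the proof.

## 5. One Reference Rater or Several

For fixed $\delta\le1/(2L)$, the order $k^{d/2}$ in Theorem 3 is optimal for every $r$. To see this, apply Theorem 1 to the uniform distribution on the states with floor $1/(2L)$. With a second reference rater, the dependence on the floor is optimal too.

**Theorem 4 (Optimality with two reference raters).** *For every $L$ there is $c>0$ with the following property. For all $r\ge2$, $k\ge1$ and $0<\delta\le L^{-2}$, there is a population with floor $\delta$ on which every classifier that replaces $k$ raters has at least*
$$c\,\big(k\min\{k,\log(1/\delta)\}\big)^{d/2}$$
*outputs.*

Two reference raters reveal the variance of the state given a prediction. The classifier therefore needs a sharply concentrated output wherever the survey has a sharply concentrated posterior.

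One reference rater reveals only means, so one might hope to drop the floor when $r=1$. That is not possible.

**Theorem 5 (No square-root saving without a floor).** *Let $r=1$. For all $L\ge2$ and $k\ge2$, there is a population with finitely many states on which every classifier that replaces $k$ raters has at least*
$$\binom{\lfloor k/2\rfloor+d}{d}\ \ge\ 2^{-d}\binom{k+d}{d}$$
*outputs.*

On this population each per-item scoring function can be satisfied with $O(k^{d/2})$ outputs, while satisfying all of them takes $\Omega(k^d)$. Both theorems are proved in Appendix C.

## 6. Discussion

A survey equivalence is easier to interpret alongside the number of outputs. With $L$ fixed, some $N$-output classifier achieves order $N^{2/(L-1)}$ under cross-entropy on every population, and under a bounded density none achieves a higher order. Extra outputs thus pay off quadratically on binary tasks and more slowly as labels are added.

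Our upper bounds are existence results. They use the true state, and do not say that the classifier can be learned from item features. The constant in Theorem 3 also grows quickly with $L$ and $r$.

One case remains open. For $r=1$ we have determined the worst case for a fixed floor and for no floor, but not the transition between them. The example in Theorem 5 uses extremely small probabilities, so the dependence on $\delta$ may be milder than it is for $r\ge2$.

## 7. Conclusion

With a fixed label set, a classifier that knows the items needs only about the square root of a survey's number of outcomes to equal it under a given per-item scoring function. If label probabilities are bounded away from zero, one classifier of that size equals the survey under every scoring function. Without that condition, the saving can shrink to a constant factor.

## Appendix A: Proofs for One Scoring Function

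**Proof of Theorem 1.** Let $c_\infty=-\mathbb E H(P)$ be the score of a predictor that knows the state. The add-one combiner predicts $a_\ell=(Y_\ell+1)/(k+L)$. Since $\mathbb E[1/(Y_\ell+1)\mid P]\le1/((k+1)P_\ell)$, Jensen's inequality gives
$$c_\infty-c_k\le \mathbb E\,\mathrm{KL}(P\|a)\le\log\mathbb E\sum_\ell\frac{P_\ell^2}{a_\ell}\le\log\frac{k+L}{k+1}\le\frac d{k+1}.$$

Let $X$ be the sup-norm distance from $P$ to the nearest of the $N$ calibrated outputs. Then $\Pr[X\le t]\le(t/t_0)^d$, where $t_0=\frac12(BN)^{-1/d}$. By Pinsker's inequality,
$$c_\infty-V_u(h)\ge2\,\mathbb EX^2\ge2\int_0^{t_0}2t\big(1-(t/t_0)^d\big)\,dt=\frac{d\,(BN)^{-2/d}}{2(d+2)}.$$
Comparing the two bounds proves the theorem. ∎

**Lemma 1 (Binomial coupler).** *For each $n\ge1$ there is a random nondecreasing function $H_n:(0,1)\to\{0,\dots,n\}$ with $H_n(q)\sim\mathrm{Bin}(n,q)$ for every $q$. It takes at most $1+10\sqrt n$ values almost surely, and at most $\Sigma_n$ values in expectation.*

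*Proof.* Let $b_s(q)$ be the binomial probabilities. Then $b_s'=a_{s-1}-a_s$, where
$$a_s=n\binom{n-1}sq^s(1-q)^{n-1-s},\qquad a_{-1}=a_n=0.$$
The sequence $(a_s)$ is unimodal with mode $m=\lfloor nq\rfloor$. Let $F_{ss'}(q)$ be the length of the set of $v\in(0,a_m)$ for which
$$s=\min\{i:a_i\ge v\},\qquad s'=1+\max\{i:a_i\ge a_m-v\}.$$
The total flow out of $s\le m$ is $a_s-a_{s-1}$, and the total flow into $s'>m$ is $a_{s'-1}-a_{s'}$. So the binomial laws solve the forward equation for the jump rates $F_{ss'}/b_s$, which are locally bounded on $(0,1)$. Let $H_n$ be the right-continuous Markov chain with these rates and marginals.

The chain enters $s$ only before time $s/n$ and leaves it only afterwards. It therefore visits $s$ with probability at most $b_s(s/n)$, which gives the expectation bound.

For the almost sure bound, put $\sigma=\min\{m+1,n-m\}$. Using $m/n\le q<(m+1)/n$, for $0\le i<\sigma$ we have
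$$\frac{a_{m+i+1}}{a_{m+i}}\ge\Big(1-\frac{i+1}{n-m}\Big)\Big(1-\frac{i+1}{m+1+i}\Big),\qquad
\frac{a_{m-i-1}}{a_{m-i}}\ge\Big(1-\frac{i+1}{m+1}\Big)\Big(1-\frac{i+1}{n-m+i}\Big).$$
Both ratios are at least $1-2(i+1)/\sigma$. Let $j\ge0$ be the largest integer with $j(j+1)\le\sigma/2$. Then $a_{m\pm j}\ge a_m/2$.

One of $v$ and $a_m-v$ is at most $a_m/2$, so every jump satisfies
$$s'-s\ge j+1>\tfrac12\sqrt\sigma\ge\tfrac12\sqrt{\min\{s+1,\,n-s'+1\}}.$$
Each jump thus raises $\sqrt s-\sqrt{n-s}$ by at least $1/5$. This quantity ranges over an interval of length $2\sqrt n$, so there are at most $10\sqrt n$ jumps. ∎

**Proof of Theorem 2.** Take independent copies $H_{\ell,n}$ of the coupler, with $H_{\ell,0}=0$. Given $p$, define successively, for $\ell\le d$,
$$y_\ell=H_{\ell,\,k-y_1-\dots-y_{\ell-1}}\Big(\frac{p_\ell}{p_\ell+\dots+p_L}\Big).$$
This defines a random map $H$ from states to tallies. It takes at most $(1+10\sqrt k)^d$ values, and $H(p)$ is multinomial for every $p$.

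The law of $(Y,Z)$ is the mean, over realizations of $H$, of the law of $(H(P),Z)$. These laws lie in a finite-dimensional space, so the mean is a convex combination of finitely many of them. Since $V_u$ is convex in the joint law, one realization matches $k$ raters.

Now let $L=2$ and $r=1$. Each realization partitions $(0,1)$ into intervals. Treating the number of intervals as one more coordinate, we may choose the convex combination so that this number averages at most $\Sigma_k$.

Let $G(n)$ be the best value of a partition into $n$ possibly empty intervals, with endpoints taken from the chosen realizations. The function $G$ is nondecreasing. If it is concave, Jensen's inequality gives $G(\lceil\Sigma_k\rceil)\ge V_u(Y)$, as required. We prove concavity by the usual Monge exchange (Aggarwal et al. 1994).

An interval $I$ contributes $F(v_I)$ to the value, where $v_I=(\Pr[P_1\in I,Z=\ell])_{\ell=1,2}$ and $F(v)=\sup_a\sum_\ell v_\ell\,u(a,\ell)$. The function $F$ is sublinear. Let $v_1,v_2,v_3$ be the vectors of three consecutive intervals. Their directions are ordered, so
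$$v_2=\alpha(v_1+v_2)+\beta(v_2+v_3)$$
for some $\alpha,\beta\in[0,1]$. The same expression with coefficients $1-\alpha$ and $1-\beta$ equals $v_1+v_2+v_3$. Hence
$$F(v_2)+F(v_1+v_2+v_3)\le F(v_1+v_2)+F(v_2+v_3).\tag{1}$$

Take optimal partitions $0=s_0\le\dots\le s_{n-1}=1$ and $0=t_0\le\dots\le t_{n+1}=1$. For the least $i\ge1$ with $t_{i+1}\le s_i$, we also have $s_{i-1}\le t_i$. The partitions
$$(s_0,\dots,s_{i-1},t_{i+1},\dots,t_{n+1})\quad\text{and}\quad(t_0,\dots,t_i,s_i,\dots,s_{n-1})$$
have $n$ intervals each. By (1), their values sum to at least $G(n-1)+G(n+1)$. ∎

## Appendix B: Proof of the Replacement Theorem

Let $\Phi\subset L^1(\mu)$ be the span of the probabilities of the outcomes of $Z$, viewed as functions of the state. It consists of the polynomials of degree at most $r$. Fix a polynomial basis $\phi=(\phi_1,\dots,\phi_T)$, so that $2\le T\le\binom{r+d}d$.

Write $g_j(p)=\Pr[h=j\mid P=p]$. Then $h$ replaces $k$ raters exactly when there are probability vectors $t_j$ on tallies such that
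$$\sum_jt_j(y)\int g_j\psi\,d\mu=\int w_y\psi\,d\mu\qquad\text{for all }y\text{ and all }\psi\in\Phi.\tag{2}$$

Identify a tally with its first $d$ coordinates, and let $\theta(p)=(\log(p_\ell/p_L))_{\ell\le d}$. Then $w_y=\binom ky p_L^ke^{\langle\theta,y\rangle}$. For $z\in\mathbb R^d$ define
$$d\nu_z=p_L^ke^{\langle\theta,z\rangle}d\mu,\qquad
\Psi(z)=\log\int\big|\det(\phi(x_1),\dots,\phi(x_T))\big|\,d\nu_z^{\otimes T},$$
where $x_1,\dots,x_T$ range over states. The integral is positive by linear independence.

The function $\Psi$ is a log-Laplace transform of $\sum_i\theta(x_i)$. So it is smooth and convex, and
$$|\nabla\Psi|\le T\sqrt d\,\log(1/\delta).\tag{3}$$

Put $\Delta_z(v)=\Psi(z+v)-\Psi(z)-\langle\nabla\Psi(z),v\rangle\ge0$. Call an origin-symmetric convex body $M$ *flat at $z$* if $\Delta_z\le1$ on $M$.

### B.1. Grouping the Tallies

**Lemma 2.** *Let $\Psi$ be any differentiable convex function on $\mathbb R^d$ with $|\nabla\Psi|\le b$. Suppose $ab\ge1$ and $0<\varepsilon<1$. The ball of radius $a$ about the origin is covered by at most $C(d,\varepsilon)(ab)^{d/2}$ sets $z+\varepsilon M$ with $M$ flat at $z$.*

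*Proof.* Rescale so that $a=b=R\ge1$. Add $|z|^2/2$ to $\Psi$, which only increases $\Delta_z$. Let
$$M(z)=\{v:\Psi(z+v)+\Psi(z-v)-2\Psi(z)\le1\}.$$
This is a symmetric convex body inside the unit ball, and it is flat at $z$.

*Nearby bodies are comparable.* Let $z'\in z+\frac12M(z)$. Since $0\le\Delta_z\le1$ on $M(z)$, the second difference of $\Psi$ at $z'$ is at most 2 for $v\in\frac12M(z)$. It is convex in $v$ and vanishes at 0, so $M(z)\subset4M(z')$. If in addition $z'\in z+\frac18M(z)$, then $z\in z'+\frac12M(z')$, and we can exchange the two points. Thus
$$z'\in z+\tfrac18M(z)\quad\Longrightarrow\quad\tfrac14M(z)\subset M(z')\subset4M(z).\tag{4}$$

*Small bodies have many approximate slopes.* Let
$$S(z)=\{\xi:\Psi(z+v)\ge\Psi(z)+\langle\xi,v\rangle-1\text{ for all }v\}.$$
This is a convex body containing $\nabla\Psi(z)$.

Suppose $v\notin M(z)$. After changing the sign of $v$ if necessary, $\kappa:=\min\{1,\Delta_z(v)\}>1/2$. By convexity, $\kappa t\le\Delta_z(tv)+1$ for all real $t$. The Hahn–Banach theorem gives $\zeta$ with $\langle\zeta,v\rangle=\kappa$ and $\langle\zeta,\cdot\rangle\le\Delta_z+1$. Then $\nabla\Psi(z)+\zeta\in S(z)$, so $\langle\cdot,v\rangle$ varies by more than $1/2$ on $S(z)$.

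By John's theorem, $S(z)$ lies in a translate of a centered ellipsoid $E$ with $\operatorname{vol}E\le d^d\operatorname{vol}S(z)$. The previous paragraph shows that $M(z)\supset\frac14E^\circ$, where $E^\circ$ is the polar ellipsoid. Therefore
$$1/\operatorname{vol}M(z)\le C_d\operatorname{vol}S(z).\tag{5}$$

*Approximate slopes have small total volume.* Consider the pairs $(z,\xi)$ with $|z|\le R+1$ and $\xi\in S(z)$. Taking $v$ to be a unit vector along $\xi$ gives $|\xi|\le2R+3$. For two such pairs, adding the defining inequalities gives $\langle z-z',\xi-\xi'\rangle\ge-2$. In particular, $z+\xi=z'+\xi'$ implies $|z-z'|\le\sqrt2$.

In the coordinates $(z,z+\xi)$, which preserve volume, the second coordinate lies in a ball of radius $7R$ and each fiber has diameter at most $\sqrt2$. Together with (5), this yields
$$\int_{|z|\le R+1}\frac{dz}{\operatorname{vol}M(z)}\le C_d'R^d.\tag{6}$$

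*Packing.* Let $\eta=\varepsilon/17$. Consider points $z_i$ in the ball of radius $R$ for which the sets $z_i+\eta M(z_i)$ are disjoint. By (4), each set contributes at least $(\eta/4)^d$ to (6). So there are at most $C(d,\varepsilon)R^d$ such points.

Take a maximal family. For any $z$ in the ball, $z+\eta M(z)$ meets some $z_i+\eta M(z_i)$. Applying (4) twice gives $M(z)\subset16M(z_i)$, and hence $z\in z_i+\varepsilon M(z_i)$. ∎

### B.2. Finding Representatives

For the next two lemmas, fix $z$ and a body $M$ that is flat at $z$. Write $\nu=\nu_z$ and $\|\theta\|=\max_{v\in M}\langle\theta,v\rangle$. All constants depend only on $d$ and $T$.

We use the functional Loomis–Whitney inequality (see Finner 1992): if each $F_j\ge0$ is a function of $x_1,\dots,x_T$ that does not depend on $x_j$, then
$$\int\prod_jF_j^{1/(T-1)}\,d\nu^{\otimes T}\le\prod_j\Big(\int F_j\,d\nu^{\otimes(T-1)}\Big)^{1/(T-1)}.$$

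**Lemma 3.** *There are a basis $\psi_1,\dots,\psi_T$ of $\Phi$, points $\theta_1,\dots,\theta_T\in\mathbb R^d$, and functions $f_1,\dots,f_T$ such that, for all $i$ and $j$,*
$$|f_i|\le C_0,\qquad\int f_i\psi_j\,d\nu=\mathbf 1[i=j],\qquad\int|\psi_j|\,e^{\|\theta-\theta_j\|/d}\,d\nu\le C_0.$$

*Proof.* Let $D=|\det(\phi(x_1),\dots,\phi(x_T))|$ and $J=e^{\Psi(z)}$. Draw $(x_1,\dots,x_T)$ with density $D/J$ with respect to $\nu^{\otimes T}$, and put
$$\Theta=\sum_i\theta(x_i)-\nabla\Psi(z).$$
For $v\in M$ we have $\mathbb Ee^{\langle\Theta,v\rangle}=e^{\Delta_z(v)}\le e$.

Choose $v_1,\dots,v_d\in M$ with maximal absolute determinant. By Cramer's rule, each point of $M$ is a combination of them with coefficients in $[-1,1]$. So $\|\Theta\|\le d\max_i|\langle\Theta,v_i\rangle|$, and $\mathbb Ee^{\|\Theta\|/d}\le2de$.

Define
$$D_j=\int D\,d\nu(x_j),\qquad K_j=\mathbb E\big[e^{\|\Theta\|/d}\,\big|\,(x_i)_{i\ne j}\big],\qquad Q=\Big(\frac{\prod_jD_j}{J\,D^{T-1}}\Big)^{1/(T-1)}.$$
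Each $D_j$ integrates to $J$, so Loomis–Whitney gives $\mathbb EQ\le1$. We can therefore fix a tuple with $D>0$, all $D_j>0$, and
$$Q+\sum_jK_j\le C_1:=1+2deT.$$

Let $\psi_j(x)$ be the determinant for this tuple with $x$ in place of $x_j$, divided by $D_j$. Let $\theta_j=\nabla\Psi(z)-\sum_{i\ne j}\theta(x_i)$. Then $|\psi_j|\,d\nu$ is the conditional law of $x_j$ given the other points. Hence $\int|\psi_j|\,d\nu=1$, and the last integral in the lemma equals $K_j\le C_1$.

The linear map from $\phi$ to $\psi=(\psi_1,\dots,\psi_T)$ is an adjugate matrix with its rows divided by the $D_j$. Its absolute determinant is $D^{T-1}/\prod_jD_j$. So $\psi$ is a basis, and
$$\int\big|\det(\psi(x_1'),\dots,\psi(x_T'))\big|\,d\nu^{\otimes T}=Q^{1-T}\ge C_1^{1-T}.$$
Replacing $\psi_i$ by $\sum_ja_j\psi_j$ multiplies this integral by $|a_i|$. Expanding the determinant over permutations then gives
$$|a_i|\le T!\,C_1^{T-1}\int\Big|\sum_ja_j\psi_j\Big|\,d\nu.$$
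By Hahn–Banach, the coefficient functional $a_i$ is represented by a function $f_i$ with $|f_i|\le C_0:=T!\,C_1^{T-1}$. ∎

### B.3. Canceling the Error

**Lemma 4.** *There is $\gamma=\gamma(d,T)\in(0,1)$ with the following property. Let $\mathcal G$ be a nonempty set of tallies in $z+\gamma^2M$. Then there are $3T$ nonnegative functions summing to $\sum_{y\in\mathcal G}w_y$, and a probability vector on $\mathcal G$ for each, that satisfy (2) for all $y\in\mathcal G$.*

*Proof.* Assume $\gamma\le1/(4d)$. Below, $C$ denotes constants that do not depend on $\gamma$. Let
$$\omega_y(\theta)=\binom kye^{\langle\theta,y-z\rangle},\qquad\Omega=\sum_{y\in\mathcal G}\omega_y,\qquad\beta_i(y)=\frac{\omega_y(\theta_i)}{\Omega(\theta_i)}.$$
Then $w_y\,d\mu=\omega_y(\theta)\,d\nu$. We may therefore work with densities relative to $\nu$, and multiply by $d\nu/d\mu$ at the end. Both $\log\omega_y$ and $\log\Omega$ are $\gamma^2$-Lipschitz for $\|\cdot\|$.

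Write $\rho_i=\|\theta-\theta_i\|$ and $\rho_{ij}=\|\theta_i-\theta_j\|$. Lemma 3 and convexity of the exponential give
$$\int|\psi_j|\,(e^{\gamma\rho_j}-1)\,d\nu\le C\gamma.\tag{7}$$

*The outputs.* Let $i^*(p)$ be the first index minimizing $\rho_i$. Define
$$g_i^\pm=\frac{\Omega(\theta_i)\,e^{-\gamma\rho_i}}{2T}\Big(1\pm\frac{f_i}{C_0}\Big),\qquad
g_i^0=\mathbf 1[i=i^*]\Big(\Omega(\theta)-\sum_l(g_l^++g_l^-)\Big).$$
The Lipschitz bound gives
$$g_i^++g_i^-\le\Omega(\theta)\,e^{-(\gamma-\gamma^2)\rho_i}/T.\tag{8}$$
So all $3T$ functions are nonnegative, and they sum to $\Omega(\theta)$.

*A first simulation.* Suppose all three outputs with index $i$ draw a tally from $\beta_i$. Tally $y$ then has density
$$\tilde\omega_y=\sum_i(g_i^++g_i^-+g_i^0)\,\beta_i(y).$$
This is a convex combination of the numbers $\Omega(\theta)\beta_i(y)$, and the $i$th of these is within a factor $e^{2\gamma^2\rho_i}$ of $\omega_y(\theta)$.

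Fix any $j$. For $i=i^*$ use $\rho_i\le\rho_j$, and for the other indices use (8). This gives
$$\Big|\frac{\tilde\omega_y}{\omega_y(\theta)}-1\Big|\le e^{2\gamma^2\rho_j}-1+\sup_{t\ge0}2\gamma^2t\,e^{-(\gamma-3\gamma^2)t}\le e^{2\gamma^2\rho_j}-1+3\gamma.$$
Define the error
$$e_j(y)=\int(\omega_y(\theta)-\tilde\omega_y)\,\psi_j\,d\nu.$$
We have $\omega_y(\theta)\le e^{\gamma^2\rho_j}\omega_y(\theta_j)$ and $\sum_y\tilde\omega_y=\Omega(\theta)$. With (7), these imply
$$|e_j(y)|\le C\gamma\,\omega_y(\theta_j),\qquad\sum_{y\in\mathcal G}e_j(y)=0.\tag{9}$$

*The correction.* Define a matrix, independent of $y$, by
$$A_{ji}=\int e^{-\gamma\rho_i}f_i\psi_j\,d\nu.$$
Since $|\rho_i-\rho_{ij}|\le\rho_j$, Lemma 3 and (7) show that, for every $y\in\mathcal G$,
$$\big|A_{ji}-\mathbf 1[i=j]\big|=\Big|\int(e^{-\gamma\rho_i}-e^{-\gamma\rho_{ij}})f_i\psi_j\,d\nu\Big|\le C\gamma\,e^{-\gamma\rho_{ij}}\le C\gamma\,\frac{\omega_y(\theta_j)}{\omega_y(\theta_i)}.$$
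For small $\gamma$, the matrix $A-I$ thus has operator norm at most $1/2$ in each of the norms $|x|_y=\max_i|x_i|/\omega_y(\theta_i)$. So $A$ is invertible. By (9), the vectors $x(y)=A^{-1}e(y)$ satisfy
$$|x_i(y)|\le C\gamma\,\omega_y(\theta_i),\qquad\sum_{y\in\mathcal G}x_i(y)=0.$$

Keep $\beta_i$ for the output $g_i^0$, and for $g_i^\pm$ use
$$t_i^\pm(y)=\beta_i(y)\pm\frac{TC_0\,x_i(y)}{\Omega(\theta_i)}.$$
These vectors sum to one, and they are nonnegative for small $\gamma$. The change adds $\sum_ix_i(y)e^{-\gamma\rho_i}f_i$ to $\tilde\omega_y$. The integral of the added term against $\psi_j$ is $(Ax(y))_j=e_j(y)$, so (2) holds exactly. ∎

**Proof of Theorem 3.** All tallies lie in the ball of radius $k$. Apply Lemma 2 with $\varepsilon=\gamma^2$ and the bound (3). Assign each tally to one covering set that contains it, and apply Lemma 4 to each resulting group.

The functions obtained sum to $\sum_yw_y=1$. They define a classifier with $N\le C(k\log(1/\delta))^{d/2}$ outputs that satisfies (2). Alternatively, the functions $w_y$ themselves give one with $N=\binom{k+d}d\le Ck^d$. Take the smaller.

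We remove the randomness in the manner of Dvoretzky et al. (1951). Consider all nonnegative $(g_1,\dots,g_N)\in L^\infty(\mu)^N$ that sum to one and have the same $NT$ integrals against $\phi$ as our classifier. This set is convex and weak-* compact, so it has an extreme point.

Suppose the region where that point is not $\{0,1\}$-valued contained $NT+1$ disjoint sets of positive measure. Shrink each so that two fixed coordinates are bounded away from zero on it. Transferring weight between those coordinates gives $NT+1$ independent perturbations. Some nonzero combination preserves all the integrals, and a small multiple of it can be added with either sign. This contradicts extremality.

Up to a null set, the region therefore consists of at most $NT$ states. Give each its own output. The resulting deterministic classifier has at most $N(T+1)$ outputs and can simulate the extreme point, so it replaces $k$ raters. ∎

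## Appendix C: Proofs of the Lower Bounds

**Proof of Theorem 4.** Let $\lambda=\log(1/\delta)$ and $\sigma^2=\min\{\lambda,k\}/(64dk)$. In the coordinates $\theta_\ell=\log(p_\ell/p_L)$, define
$$d\mu\propto p_L^{-k-2}\,e^{-|\theta|^2/(2\sigma^2)}\,d\theta\qquad\text{on }[-\lambda/4,\lambda/4]^d.$$
Every state has $p_\ell\ge e^{-\lambda/2}/L\ge\delta$.

Fix a tally $y$. Under the law proportional to $p_L^2w_y\,d\mu$, each $\theta_\ell$ is a normal variable with mean $\sigma^2y_\ell$ and variance $\sigma^2$, conditioned on an interval containing that mean. So $|\theta_\ell-\sigma^2y_\ell|$ is stochastically dominated by $\sigma|G|$, where $G$ is standard normal. Since $\sigma\le1$,
$$\mathbb E\big(e^{\theta_\ell-\sigma^2y_\ell}-1\big)^2\le\sigma^2\,\mathbb Ee^{2|G|}<16\sigma^2.$$
The quadratic polynomial
$$q_y(p)=\sum_{\ell\le d}\big(e^{-\sigma^2y_\ell}p_\ell-p_L\big)^2-16d\sigma^2p_L^2$$
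therefore has $\int w_yq_y\,d\mu<0$. It belongs to $\Phi$ because $r\ge2$. By (2), some output $j$ has $\int g_jq_y\,d\mu<0$. Say that this output *serves* $y$.

Let $m_\ell$ be the mean of $e^{\theta_\ell}$ under the law proportional to $p_L^2g_j\,d\mu$. If $j$ serves $y$, Jensen's inequality gives
$$|m_\ell e^{-\sigma^2y_\ell}-1|\le4\sqrt d\,\sigma\le\tfrac12,$$
and so $|\log m_\ell-\sigma^2y_\ell|\le8\sqrt d\,\sigma$ for each $\ell\le d$.

Thus one output serves at most $(17\sqrt d/\sigma)^d$ tallies. There are at least $k^d/d!$ tallies, so the number of outputs is at least a constant times $(k\sigma)^d$. This is the claimed bound. ∎

**Proof of Theorem 5.** Let $\mathcal E$ be the set of tallies $y$ with $y_1,\dots,y_d$ even, so that $|\mathcal E|=\binom{\lfloor k/2\rfloor+d}d$. Call $y_1$ the *level* of $y$. We build one state for each $y\in\mathcal E$ and show that each needs its own output.

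*The population.* For a count vector $n$, let $\xi(n)=(\xi_2,\dots,\xi_L)$ be $(n_2,\dots,n_L)$ with its average subtracted from each entry. Let $a_s=\Lambda(4k+8)^{-s}$. We first take $\Lambda$ large in terms of $k$ and $L$, and then let $t\to\infty$.

For $y\in\mathcal E$ at level $s$, define
$$x^y=\big(t^{-a_s},\,t^{\xi_2(y)},\dots,t^{\xi_L(y)}\big),\qquad p^y=\frac{x^y}{\|x^y\|_1},$$
and give this state the weight
$$\mu(p^y)\propto\|x^y\|_1^{k+1}\;t^{\,a_s(s+3/2)-|\xi(y)|^2/2}.$$

Let $y'\in\mathcal E$ have level $s'$. Up to the common normalization, the joint probability of state $p^{y'}$ and a given sequence of $k+1$ labels with counts $n$ is $t$ raised to the power
$$a_{s'}\big(s'+\tfrac32-n_1\big)+\tfrac12|\xi(n)|^2-\tfrac12|\xi(y')-\xi(n)|^2.\tag{10}$$
The terms involving $\xi$ are bounded independently of $\Lambda$ and $t$.

*Each tally in $\mathcal E$ identifies its state.* Fix $y\in\mathcal E$ at level $s$. Let $n$ be $y$ with one label $\ell$ added, so that $n_1\in\{s,s+1\}$. The first term of (10) is:

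- at least $a_s/2$ when $s'=s$;
- negative when $s'<s$, because levels are even;
- at most $a_s/4$ when $s'>s$.

For large $\Lambda$, the maximum of (10) therefore occurs at level $s$. Within that level, $|\xi(y)-\xi(n)|\le1$, whereas $|\xi(y')-\xi(y)|\ge2\sqrt2$ for $y'\ne y$. So $y'=y$ is the unique maximizer. Writing $\kappa=\Pr[P=p^y,Y=y]$, we obtain
$$\Pr[Y=y,Z=\ell]=(1+o(1))\,\kappa\,p^y_\ell\qquad\text{for every }\ell.\tag{11}$$

*The simulated tally must identify it too.* Suppose $h$ replaces $k$ raters, so that (11) also holds for $\tilde Y$. We claim that for each $y'\ne y$ in $\mathcal E$,
$$\Pr[P=p^{y'},\tilde Y=y,Z=1]=o(\kappa p_1^y),\tag{12}$$
uniformly over such classifiers.

If $s'>s$, then the state $p^{y'}$ is too rare to contribute. Before normalization, its entire weight is $O(t^{a_s/4+C})$, while $\kappa p^y_1\ge t^{a_s/2-C}$. Here $C$ does not depend on $\Lambda$, so (12) holds.

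Now let $s'\le s$. The entries of $\xi(y')-\xi(y)$ sum to zero, so some entry $\ell\ge2$ is nonnegative. If $s'=s$, some entry is positive, and we take that one. If $s'<s$, we have $a_{s'}>a_s$. In both cases
$$p_1^{y'}/p_\ell^{y'}=o\big(p^y_1/p^y_\ell\big).$$
Since $Z$ is independent of $\tilde Y$ given $P$, the left side of (12) equals
$$\frac{p_1^{y'}}{p_\ell^{y'}}\,\Pr[P=p^{y'},\tilde Y=y,Z=\ell].$$
By (11), this is $o(\kappa p^y_1)$, which proves the claim.

*Counting outputs.* For sufficiently large $t$, (11) and (12) give
$$\Pr[P=p^y\mid\tilde Y=y,Z=1]>\tfrac12\qquad\text{for every }y\in\mathcal E.$$
Because $\tilde Y$ is generated from $h$ with fresh randomness, the left side is a weighted average over outputs $j$ of $\Pr[P=p^y\mid h=j,Z=1]$. So for each $y$, some output makes this probability exceed $1/2$. No output can do so for two different states. Hence there are at least $|\mathcal E|$ outputs. ∎
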